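\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Obj}{\mathcal{J}}
\newcommand{\App}{\mathcal{A}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Emp}{\widehat{\mathcal{L}}}
\newcommand{\Bd}{\mathcal{B}}
\newcommand{\Par}{\mathcal{D}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Dev}{Dev}
\DeclareMathOperator{\Fr}{Fr}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}

\title{Autoencoders That Copy Their Input Still Learn to Recommend: A Square-Root Law for Implicit and Explicit Feedback}
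\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Autoencoder recommenders such as Conv4Rec are trained to reproduce a user's ratings, and are then asked about items the user has not rated. Every training label is part of the input, so a wide network can simply copy it. Existing guarantees exclude this through a bottleneck or through masking. We show that neither is needed. We study overcomplete ReLU autoencoders of any depth, trained with the cross-entropy reconstruction loss and small weight decay. Firstly, we prove that near-minimizers copy their input, but that their vanishing error probabilities obey a \emph{square-root law}: up to explicit constants, they are the square roots of the Bayes odds of each entry given all the others. Secondly, we deduce that the usual way of reading the output is inconsistent in this regime, whereas adding the scores of two forward passes recovers both the probability of interaction and the distribution of the rating. The guarantee is an oracle inequality. Its approximation term vanishes for pairwise Markov random fields, and tends to zero for Lipschitz latent-variable models as users rate more items. Finally, for one hidden layer of arbitrary width, $m$ users, $n$ items and $O(1)$ ratings per user, the estimation term is $\widetilde O(\sqrt{n/m})$, which we show is minimax optimal up to logarithmic factors.
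\end{abstract}

\section{Introduction}

A recommender system observes which items each user consumes (\emph{implicit feedback}) and how the user rates them (\emph{explicit feedback}). Conv4Rec, introduced by Ledent, Kasalick\'y, Alves and Lauw~\cite{conv4rec}, models both with a single autoencoder. Each entry of a user's profile takes a value in $\{0,1,\ldots,k\}$, where $0$ means ``no interaction'', and the network is trained with the cross entropy to reproduce the profile. At an unrated item, the correct reconstruction is $0$. Recommendations are therefore read entirely from the probabilities of the $k$ \emph{wrong} classes, which training tries to drive to zero.

It is not clear why these probabilities should mean anything. The authors of~\cite{conv4rec} point out that good reconstruction is not the real goal. Their analysis avoids the difficulty by discarding the encoder and treating the $r$-dimensional code of each of the $m$ users as a free parameter. This costs $mr$ samples, so the bounds are informative only when users rate many more than $r$ items. They leave the role of the encoder to future work, and suggest that an explicit restriction on $r$ may be unnecessary. Elsewhere, convergence towards the identity is treated as a failure, to be prevented by masking or by a zero-diagonal constraint~\cite{cdae,ease,edlae}.

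In this paper, we determine what reconstruction training learns when nothing prevents copying. Let $p_j(\kappa|z)$ be the true probability that entry $j$ equals $\kappa$, given that the other entries equal $z$. Let $G_j(\kappa|y,z)$ be the probability which the trained network outputs for $\kappa$ when its input has value $y$ at entry $j$. With weight decay $\lambda$, we prove that for $\kappa\neq y$
\begin{equation}\label{eq:law}
\frac{G_j(\kappa|y,z)}{G_j(y|y,z)}\;\approx\;\frac{\lambda}{\beta_{j,y,\kappa}}\sqrt{\frac{p_j(\kappa|z)}{p_j(y|z)}},
\end{equation}
where $\beta_{j,y,\kappa}=\beta_{j,\kappa,y}$ is an explicit constant. Dividing~\eqref{eq:law} by the same relation with $y$ and $\kappa$ exchanged removes $\lambda$, $\beta$ and the square root. What remains is the Bayes odds ratio.

The mechanism is as follows. Call the response of an entry's scores to the entry's own value the \emph{leak}. Weight decay bounds the leak from above in every context, whatever the hidden layers do, and a tied linear channel attains this bound. A near-optimal network must therefore leak by nearly the same large amount in most contexts. A large and constant leak turns the cross entropy into a tiny multiple of an exponential loss for predicting each entry from the others. In effect, the network solves a masked prediction problem without being given a mask.

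Our contributions are the following:
\begin{enumerate}
\item We prove~\eqref{eq:law} with finite-sample bounds for the whole autoencoder, encoder included (Theorem~\ref{thm:main}). The bounds contain no per-user term, and for one hidden layer they do not depend on the width.
\item We give a two-pass readout which recovers implicit and explicit feedback in relative error (Corollary~\ref{cor:two}). The usual readout fails in the same regime: on independent entries it predicts the middle of the rating scale for every item (Corollary~\ref{cor:one}).
\item We show that the approximation term is small for Lipschitz latent-variable models, with an arbitrary distribution of users (Theorem~\ref{thm:latent}).
\item We prove a lower bound which matches our rate up to logarithmic factors when users rate $O(1)$ items (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{Related Works}

\noindent\textbf{Autoencoders in Recommender Systems:} AutoRec~\cite{autorec} and Conv4Rec~\cite{conv4rec} reconstruct a clean input. CDAE~\cite{cdae} corrupts the input, EASE~\cite{ease} constrains the diagonal to be zero, and~\cite{edlae} shows that emphasized denoising eliminates overfitting towards the identity in linear models. Relaxed diagonal constraints are studied in~\cite{moon}. The closed forms in this literature contain an elementary precedent for our result: off the diagonal, the unconstrained ridge autoencoder equals EASE up to a rescaling of each item's scores. That identity is specific to linear models and the square loss.

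\noindent\textbf{What Autoencoders Learn:} The closest result in spirit is due to Alain and Bengio~\cite{alain}. For continuous data, they show that the residual of an optimal denoising or contractive autoencoder is asymptotically proportional to the score. They raise discrete data and the cross entropy as open questions, and~\cite{gdae} treats these by corrupting the input. We use neither corruption nor a Jacobian penalty, and our results hold for finite networks and samples. Recently,~\cite{mask} proved that masking can succeed where unmasked reconstruction through a one-dimensional bottleneck fails. This is compatible with our results, which concern the opposite, overcomplete regime.

\noindent\textbf{Statistical learning theory:} For $N$ observed entries and $D_2$ decoder parameters, the total variation bound of~\cite{conv4rec} scales like $((mr+D_2)/N)^{1/4}$. It is vacuous at the widths considered here. The PAC-Bayes bounds of~\cite{guo} concern linear autoencoders evaluated on held-out entries, and~\cite{semi} studies implicit feedback as side information in matrix completion. We are not aware of an earlier guarantee of Bayes prediction for a nonlinear autoencoder which is trained on clean inputs and copies them.

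\noindent\textbf{Ideas we build on:} The exponential loss is minimized by half the log-odds~\cite{fht}. It underlies minimum probability flow~\cite{mpf} and interaction screening~\cite{rise}, which, like the pseudo-likelihood~\cite{besag}, exclude each entry from its own predictors by design. Our point is that reconstruction training arrives at such an objective by itself. Correcting a training error by the sensitivity to one's own label goes back to Stein~\cite{stein}, and the bounded residual of a diverging linear classifier was studied in~\cite{soudry}. Our proofs also use the factorized form of the trace norm~\cite{srebro}, vector contraction as in~\cite{maurer}, and a treatment of sparse directions in the spirit of~\cite{fks}.

\section{Methodology}

\noindent\textbf{Basic notation:} There are $n\geq2$ items and $k$ possible ratings $u_1<\ldots<u_k$. We write $\tilde u=u_k-u_1$ and $q=k+1$, and $e_0,\ldots,e_k$ for the basis of $\R^q$. A \emph{profile} is a vector $U\in\{0,\ldots,k\}^n$, and $|U|$ is its number of nonzero entries. The \emph{context} of item $j$ is $U_{-j}$, and $(y,z)$ is the profile with $U_j=y$ and $U_{-j}=z$. We observe $m\geq n$ independent profiles $U^1,\ldots,U^m$ with the same law as $U$. The Bayes predictor is $p_j(y|z)=\P(U_j=y\,|\,U_{-j}=z)$. The symbol $\E_z$ denotes expectation over $z=U_{-j}$ for a new user, and $\|\cdot\|$ is the Euclidean or spectral norm.

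\begin{assumption}\label{as}
There are $\Gamma\geq2$ and $\rho\geq 1/n$ with $k\Gamma\rho\leq\frac12$ such that $\rho\leq p_j(\kappa|z)\leq\Gamma\rho$ for all $j$, $z$ and $\kappa\geq1$.
\end{assumption}

This is a bounded-score condition, normalized for sparse data. We set $d=n\rho$, so that a user rates between $kd$ and $k\Gamma d$ items on average. The constants $C,c>0$ depend only on $k$ and $\Gamma$, and may change from line to line.

\noindent\textbf{Architecture:} Let $\sigma$ be the ReLU. The class $\Net_{L,r}$ consists of the networks with $L$ hidden layers of width $r$ given by
\[
X^1=\sigma\Big(\sum_{l=1}^nE_le_{U_l}+c^1\Big),\qquad X^\ell=\sigma(W^\ell X^{\ell-1}+c^\ell)\quad(2\leq\ell\leq L),\qquad g_j(U)=D_jX^L+b_j\in\R^q .
\]
Here $E_l\in\R^{r\times q}$, $D_j\in\R^{q\times r}$, $\|W^\ell\|\leq1$, and the biases are unrestricted. Networks of width $0$ are constants. The output probabilities are $G_j(\cdot|U)=\softmax(g_j(U))$, and $\Par$ is the number of parameters.

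\noindent\textbf{Loss function and training:} We use the loss of~\cite{conv4rec}, with weight decay on the two item-indexed layers:
\[
\Obj(g)=\Emp(g)+\lambda\Reg(g),\qquad \Emp(g)=-\frac1{mn}\sum_{i,j}\log G_j(U^i_j|U^i),\qquad \Reg(g)=\frac q{2n}\sum_{j}\big(\|E_j\|_{\Fr}^2+\|D_j\|_{\Fr}^2\big).
\]

\noindent\textbf{Two-pass readout:} Define
\begin{equation}\label{eq:readout}
\theta^g_{j,y,\kappa}(z)=\big\langle e_\kappa-e_y,\;g_j(y,z)+g_j(\kappa,z)\big\rangle,\qquad
\hat p_j(\cdot|z)=\softmax\big(\theta^g_{j,0,0}(z),\ldots,\theta^g_{j,0,k}(z)\big).
\end{equation}
In words, to evaluate rating $\kappa$ for an unrated item, we run the network once on the true profile and once with that rating inserted, and add the two score differences. For $L=1$, the second pass costs $O(r)$ operations per item and rating.

\noindent\textbf{Remark:} For $L=1$, this is a user-based AutoRec with one-hot inputs and softmax outputs. The $1\times1$ convolutions in the encoder of Conv4Rec, followed by its first fully connected layer, produce a map of the form $\sum_lE_le_{U_l}$, and it is this composite which we penalize. Nonlinear $1\times1$ convolutions at the output are not covered.

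\section{Generalization Bounds}

\subsection{Targets and benchmarks}

For $y\neq\kappa$, set
\[
\theta^*_{j,y,\kappa}(z)=\log\frac{p_j(\kappa|z)}{p_j(y|z)},\qquad \beta_{j,y,\kappa}=\E_z\sqrt{p_j(y|z)\,p_j(\kappa|z)} .
\]
The logarithms of the two sides of~\eqref{eq:law} are
\[
v^g_{j,y,\kappa}(z)=\langle e_\kappa-e_y,\,g_j(y,z)\rangle,\qquad v^*_{j,y,\kappa}(z)=\tfrac12\theta^*_{j,y,\kappa}(z)+\log(\lambda/\beta_{j,y,\kappa}).
\]
Writing $\Delta^g=v^g-v^*$, we measure the failure of the square-root law by
\[
\Err(g)=\frac1n\sum_j\sum_{y\neq\kappa}\E_z\min\big\{1,\Delta^g_{j,y,\kappa}(z)^2\big\}.
\]

Our benchmarks are sums of an item-embedding model and a neural network. Let $V_1,\ldots,V_n$ be matrices with $q$ columns and any common number of rows, and let $h\in\Net_{L,r-nk}$. Define
\begin{align*}
\theta^{V,h}_{j,y,\kappa}(z)&=\Big\langle V_j(e_\kappa-e_y),\sum_{l\neq j}V_le_{z_l}\Big\rangle+\theta^h_{j,y,\kappa}(z),\\
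\App(V,h)&=\frac1n\sum_j\sum_{y<\kappa}\E_z\Big[\cosh\Big(\tfrac12\big(\theta^{V,h}_{j,y,\kappa}(z)-\theta^*_{j,y,\kappa}(z)\big)\Big)-1\Big]+\Reg(h).
\end{align*}
For bounded errors, the first term is comparable to a mean squared error in log-odds. The \emph{approximation term} $\App_R$ is the infimum of $\App(V,h)$ over all $h$ and all $V$ with $\max_j\|V_j\|^2\leq R$. Note that the embeddings $V$ are not charged for their norm.

\subsection{The square-root law}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold. Fix $L\geq1$, $r\geq nk$, $R\geq0$, $\eta\geq0$ and
\[
0<\lambda\leq\rho\,\min\big\{m^{-1},\,\Gamma^{-k}e^{-R/2}\big\},
\]
and write $\Lambda=\log(1/\lambda)$. Let $\hat g\in\Net_{L,r}$ be any estimator with $\Obj(\hat g)\leq\inf_{\Net_{L,r}}\Obj+\lambda\eta$. Then
\begin{align}
\E\,\Emp(\hat g)&\leq C\lambda(\Lambda+\eta),\label{eq:copy}\\
\E\,\Err(\hat g)&\leq C\Bd,\qquad\text{where }\Bd:=\App_R+\eta+\varepsilon_m.\label{eq:main}
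\end{align}
Here one may take
\[
\varepsilon_m=\Lambda^4\,d\,\sqrt{\frac nm}\quad\text{if }L=1,\qquad\qquad\varepsilon_m=\Lambda^2\sqrt{\frac{\Par(\Lambda+\log\Par)}m}\quad\text{for any }L.
\]
\end{theorem}

\noindent\textbf{Interpretation:} Inequality~\eqref{eq:copy} says that the network copies. For instance, if $\lambda\leq(mn)^{-2}$ and $\eta\leq1$, Markov's inequality shows that with probability tending to one, every training entry is assigned a probability above $\frac12$. Inequality~\eqref{eq:main} says that the remaining errors are nevertheless accurate on new users. For bounded $R$, a polynomially small $\lambda$ is allowed, so $\Lambda$ is a logarithmic factor. With $L=1$ and bounded $d$, the estimation term is then small once $m$ exceeds $n$ by logarithmic factors, although the network has more than $n^2$ parameters.

\noindent\textbf{Remark:} The proof compares $\hat g$ with a single network built from $(V,h)$. When $h$ is constant, that network computes a linear autoencoder with a positive semidefinite weight matrix. Minimizing $\Obj$ over such autoencoders is a convex program, since $\Reg$ becomes a trace. Thus~\eqref{eq:main}, with $\App_R$ restricted to constant $h$, holds for any network whose objective is within $\lambda\eta$ of the value of that program. This includes the output of any descent method started from its solution.

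\subsection{Recovery of implicit and explicit feedback}

Let $F^*_j(z)=\sum_{\kappa\geq1}u_\kappa p_j(\kappa|z)/\sum_{\kappa\geq1}p_j(\kappa|z)$ be the Bayes prediction of a hidden rating. Define $\hat F_j$ in the same way from the two-pass readout $\hat p$ of $\hat g$.

\begin{corollary}\label{cor:two}
Under the conditions of Theorem~\ref{thm:main},
\[
\E\,\frac1n\sum_j\E_z\min\Big\{1,\max_{0\leq y\leq k}\log^2\frac{\hat p_j(y|z)}{p_j(y|z)}\Big\}\leq C\Bd,\qquad
\E\,\frac1n\sum_j\E_z\big(\hat F_j(z)-F_j^*(z)\big)^2\leq C\tilde u^2\Bd .
\]
\end{corollary}

The first bound controls \emph{relative} errors, so it is informative although interaction probabilities are only of order $\rho$. Conditioning on $U_j=y$ multiplies the law of $z$ by at most $\Gamma$. Both bounds therefore apply to unrated items and to hidden test ratings alike.

The readout of~\cite{conv4rec} uses one pass: $F^{\rm one}_j(z)=\sum_{\kappa\geq1}u_\kappa G_j(\kappa|0,z)/\sum_{\kappa\geq1}G_j(\kappa|0,z)$. Let $F^{\rm root}_j(z)$ be the average of $u_1,\ldots,u_k$ with weights proportional to $\sqrt{p_j(\kappa|z)}/\beta_{j,0,\kappa}$.

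\begin{corollary}\label{cor:one}
Under the conditions of Theorem~\ref{thm:main},
\[
\E\,\frac1n\sum_j\E_z\big(F^{\rm one}_j(z)-F^{\rm root}_j(z)\big)^2\leq C\tilde u^2\Bd .
\]
If the entries of $U$ are independent, then $\App_R=0$ and $F_j^{\rm root}=(u_1+\ldots+u_k)/k$ for every item.
\end{corollary}

\noindent\textbf{Interpretation:} On independent entries with a five-star scale, the usual readout converges to three stars for good and bad items alike. The two-pass readout of the \emph{same network} converges to each item's true mean rating. In this regime, the failure associated with the identity lies in the readout, and requires no change to training.

\subsection{The approximation term}

Suppose first that $U$ is a pairwise Markov random field, with a symmetric coupling matrix $J\in\R^{nq\times nq}$ whose diagonal blocks are zero. Factorizing $J+\|J\|I=V^\top V$ and taking a constant $h$ shows that $\App_R=0$ for $R=\|J\|$. The same holds if $J$ is the off-diagonal part of the Gram matrix of embeddings with $\|V_j\|^2\leq R$, however large $\|J\|$ is.

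The next result covers nonlinear generative models like the one behind Conv4Rec. For $f\in\R^{n\times k}$, write $\|f\|_n^2=\frac1n\sum_{j,\kappa}f_{j,\kappa}^2$.

\begin{theorem}\label{thm:latent}
Let $\rho$ and $\Gamma$ satisfy the numerical conditions of Assumption~\ref{as}. Suppose that each user has a latent variable $x$, with an arbitrary law, given which the entries are independent with
\[
\P(U_j=\kappa\,|\,x)=\rho f_{j,\kappa}(x),\qquad 1\leq f_{j,\kappa}(x)\leq\Gamma\qquad(\kappa\geq1).
\]
Then Assumption~\ref{as} holds. Suppose also that the range of $f$ is covered by $S$ balls of radius $\epsilon\leq1$ in $\|\cdot\|_n$, with centers in $[1,\Gamma]^{n\times k}$. There is a constant $C'$, depending only on $S,\epsilon,k,\Gamma$, such that for every $L$,
\[
d\geq C'\ \text{ and }\ r\geq nk+C'\qquad\Longrightarrow\qquad\App_0\leq C\epsilon^2 .
\]
\end{theorem}

\noindent\textbf{Interpretation:} Suppose $x$ lies in a fixed bounded subset of a Euclidean space, and the decoder $x\mapsto f(x)$ has a fixed Lipschitz constant. Then $S$ can be chosen independently of $n$, for every $\epsilon$. Consequently, the two-pass readout is consistent whenever $d\to\infty$, $r-nk\to\infty$ and $\eta+\varepsilon_m\to0$. The learner needs neither the latent dimension nor any identifiability condition.

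\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
Let $k=1$, $\rho=1/n$ and $\Gamma=e^4$. For $n$ large enough and $n\leq m\leq n^2$, there is a family of laws which satisfy Assumption~\ref{as} and $\App_1\leq n^{-2}$, and on which every estimator $\hat\theta$ satisfies
\[
\max_{\text{laws}}\ \E\,\frac1n\sum_j\E_z\min\big\{1,(\hat\theta_j(z)-\theta^*_{j,0,1}(z))^2\big\}\geq\frac c{\log^4n}\sqrt{\frac nm}.
\]
\end{theorem}

On this family, Theorem~\ref{thm:main} with $L=1$, $\lambda=1/(mn)$ and $\eta=1/m$ bounds the same error for $\theta^{\hat g}_{j,0,1}$ by $C\log^4(n)\sqrt{n/m}$. Hence no method, with or without masking, improves on the copying autoencoder there by more than logarithmic factors.

\medskip
\noindent\textbf{Conclusion:} An overcomplete autoencoder with small weight decay copies its input and stores the Bayes predictor in its errors, from which two forward passes recover it. Our results are theoretical and have several limits. They concern near-minimizers, and we do not prove that gradient descent from a random initialization finds one. Assumption~\ref{as} keeps the popularities of items within a factor $\Gamma$ of each other. When $d$ is bounded and the law is far from pairwise, the approximation term need not be small. We also do not claim that the dependence on $d$, or the bound for $L>1$, is optimal.

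\appendices
\numberwithin{equation}{section}

\section{Notations and General Considerations}

We omit the indices $j,y,\kappa$ when they are clear. Let $\delta_{y\kappa}=e_y-e_\kappa$ and $\Pi=I-\one\one^\top/q$, so that $\sum_{y<\kappa}\delta_{y\kappa}\delta_{y\kappa}^\top=q\Pi$. The \emph{leak} and its target value are
\[
s^g_{j,y,\kappa}(z)=\langle\delta_{y\kappa},\,g_j(y,z)-g_j(\kappa,z)\rangle,\qquad s^*_{j,y,\kappa}=2\log(\beta_{j,y,\kappa}/\lambda).
\]
Under the exchange of $y$ and $\kappa$, $s$ is symmetric and $\theta$ is antisymmetric. Moreover $v^g=(\theta^g-s^g)/2$ and $v^*=(\theta^*-s^*)/2$. Therefore
\begin{equation}\label{eq:split}
\theta^g_{y,\kappa}-\theta^*_{y,\kappa}=\Delta^g_{y,\kappa}-\Delta^g_{\kappa,y},\qquad s^g_{y,\kappa}-s^*_{y,\kappa}=-\Delta^g_{y,\kappa}-\Delta^g_{\kappa,y}.
\end{equation}

Assumption~\ref{as} gives $p_j(0|z)\geq\frac12$. Hence, for $y,\kappa\geq1$,
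\begin{equation}\label{eq:beta}
\sqrt{\rho/2}\leq\beta_{j,0,\kappa}\leq\sqrt{\Gamma\rho},\qquad\rho\leq\beta_{j,y,\kappa}\leq\Gamma\rho .
\end{equation}
Since $\lambda\leq\rho/m$, we have $0\leq s^*\leq2\Lambda$, $|v^*|\leq2\Lambda$ and $\log n\leq\log m\leq\Lambda$. We set
\[
\Obj_*=\frac1n\sum_j\sum_{y<\kappa}(2+s^*_{j,y,\kappa})\leq C\Lambda .
\]

Let $\mu=\mu_{j,y,\kappa}$ be the probability measure with density $\sqrt{p_j(y|z)p_j(\kappa|z)}/\beta_{j,y,\kappa}$ with respect to the law of $U_{-j}$. It is symmetric in $y,\kappa$, and its density lies in $[1/\Gamma,\Gamma]$. For $\kappa\neq U_j$, define $w_{j,\kappa}(U)=\lambda^{-1}\exp(v^*_{j,U_j,\kappa}(U_{-j}))$. For every function $f$,
\begin{equation}\label{eq:tilt}
\E\big[1_{\{U_j=y\}}\,w_{j,\kappa}(U)f(U_{-j})\big]=\E_{\mu_{j,y,\kappa}}f .
\end{equation}
By~\eqref{eq:beta}, $w_{j,\kappa}(U)\leq2\sqrt\Gamma\,\omega_j(U)$, where $\omega_j(U)=1$ if $U_j=0$ and $\omega_j(U)=1/\rho$ otherwise.

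Finally, each entry is nonzero with probability at most $k\Gamma\rho$ given the preceding ones. Thus
\begin{equation}\label{eq:mgf}
\E e^{t|U|}\leq\exp\big(k\Gamma d(e^t-1)\big)\qquad(t\geq0).
\end{equation}

\section{Proof of the Square-Root Law}

We first show that weight decay dominates the leak. We then construct a network whose objective is close to $\lambda\Obj_*$, and show that any network doing as well must satisfy~\eqref{eq:law}.

\begin{lemma}\label{lem:leak}
For $g\in\Net_{L,r}$, let $\tau^g_{j,y,\kappa}=\frac12(\|D_j^\top\delta_{y\kappa}\|^2+\|E_j\delta_{y\kappa}\|^2)$. Then $|s^g_{j,y,\kappa}(z)|\leq\tau^g_{j,y,\kappa}$ for every $z$, and $\frac1n\sum_j\sum_{y<\kappa}\tau^g_{j,y,\kappa}\leq\Reg(g)$.
\end{lemma}
\begin{proof}
The first pre-activations at $(y,z)$ and $(\kappa,z)$ differ by $E_j\delta_{y\kappa}$, and $X^L$ is a $1$-Lipschitz function of them. So $|s^g|\leq\|D_j^\top\delta_{y\kappa}\|\,\|E_j\delta_{y\kappa}\|\leq\tau^g$. The second claim follows from $\sum_{y<\kappa}\delta_{y\kappa}\delta_{y\kappa}^\top\preceq qI$.
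\end{proof}

\begin{proposition}\label{prop:comp}
For every pair $(V,h)$ with $\max_j\|V_j\|^2\leq R$, there is a network $g^\circ\in\Net_{L,r}$, independent of the sample, such that
\[
\E\,\Obj(g^\circ)\leq\lambda\big(\Obj_*+2\Gamma\App(V,h)\big).
\]
\end{proposition}
\begin{proof}
We add to $h$ a linear channel which carries both the embeddings $V$ and the required leak.

\textbf{Step 1: the diagonal blocks.} Put $a_0=\Lambda$ and $a_\kappa=\log(\rho/\lambda)$ for $\kappa\geq1$. Let $T_j$ be the symmetric matrix with zero diagonal and entries $s^*_{j,y,\kappa}-a_y-a_\kappa$. By~\eqref{eq:beta}, these entries are at most $2\log\Gamma$ in absolute value, so $\|T_j\|\leq2k\log\Gamma$. With $D_j^h,E_j^h$ the weights of $h$, define
\[
A_j=\Pi\Big(\operatorname{diag}(a)-\tfrac12T_j+\tfrac12D^h_j(D^h_j)^\top+\tfrac12(E^h_j)^\top E^h_j\Big)\Pi .
\]
By direct computation and the condition on $\lambda$,
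\begin{equation}\label{eq:A}
\delta_{y\kappa}^\top A_j\delta_{y\kappa}=s^*_{j,y,\kappa}+\tau^h_{j,y,\kappa},\qquad A_j\succeq\big(\log(\rho/\lambda)-k\log\Gamma\big)\Pi\succeq\tfrac R2\Pi .
\end{equation}

\textbf{Step 2: the network.} Let $W$ have blocks $W_{jj}=A_j$ and $W_{jl}=\frac12\Pi V_j^\top V_l\Pi$ for $l\neq j$. It is the sum of a Gram matrix and of the block diagonal matrix with blocks $A_j-\frac12\Pi V_j^\top V_j\Pi\succeq0$. So $W$ is positive semidefinite, and its rank is at most $nk$. Write $W=E^\top E$, where $E$ has $nk$ rows.

The affine map $f_j(U)=\sum_lW_{jl}e_{U_l}+b_j$ is computed by $nk$ ReLU units per layer, with encoder $E$, decoder $E^\top$ and identity inner weights. It suffices to choose the first biases so large that these units are active on every profile. Running them in parallel with $h$ gives $g^\circ=f+h\in\Net_{L,r}$. By~\eqref{eq:A} and Lemma~\ref{lem:leak},
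\begin{equation}\label{eq:cost}
\Reg(g^\circ)=\frac qn\tr W+\Reg(h)=\frac1n\sum_j\sum_{y<\kappa}\delta_{y\kappa}^\top A_j\delta_{y\kappa}+\Reg(h)\leq\frac1n\sum_j\sum_{y<\kappa}s^*_{j,y,\kappa}+2\Reg(h).
\end{equation}

\textbf{Step 3: the loss.} Since $A_j$ is symmetric,
\[
\theta^f_{j,y,\kappa}(z)=(A_j)_{\kappa\kappa}-(A_j)_{yy}+\Big\langle V_j(e_\kappa-e_y),\sum_{l\neq j}V_l\big(e_{z_l}-\one/q\big)\Big\rangle+2\langle e_\kappa-e_y,b_j\rangle .
\]
The terms involving $A_j$ and $\one/q$ have the form $\langle e_\kappa-e_y,b_j'\rangle$ for a fixed vector $b_j'$. Choosing $b_j=-b_j'/2$ gives $\theta^{g^\circ}=\theta^{V,h}$.

Moreover, $s^{g^\circ}=s^*+\tau^h+s^h\geq s^*$ by Lemma~\ref{lem:leak}. Hence $\Delta^{g^\circ}\leq\frac12(\theta^{V,h}-\theta^*)$. Now $-\log G_j(U_j|U)=\log(1+\sum_{\kappa\neq U_j}\lambda w_{j,\kappa}e^{\Delta_{j,U_j,\kappa}})$. Using $\log(1+t)\leq t$ and~\eqref{eq:tilt}, we get
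\[
\E\,\Emp(g^\circ)\leq\frac\lambda n\sum_j\sum_{y<\kappa}2\,\E_\mu\cosh\big(\tfrac12(\theta^{V,h}-\theta^*)\big).
\]
Finally, $\E_\mu[\cosh-1]\leq\Gamma\,\E_z[\cosh-1]$. Adding $\lambda$ times~\eqref{eq:cost} completes the proof.
\end{proof}

For the converse, we need a bounded Lipschitz minorant of the loss. Let $H=2\Lambda+3$ and
\[
\varphi_0(t)=e^{\min(t,1)}+e\,(t-1)_+,\qquad\varphi=\min(\varphi_0,H),\qquad
\Phi_g(U)=\frac1n\sum_j\sum_{\kappa\neq U_j}w_{j,\kappa}(U)\,\varphi\big(\Delta^g_{j,U_j,\kappa}(U_{-j})\big).
\]
The function $\varphi$ is $e$-Lipschitz, with values in $(0,H]$. We write $\widehat\E$ for the average over the training users.

\begin{proposition}\label{prop:low}
Every $g\in\Net_{L,r}$ satisfies
\[
\text{(a)}\quad\widehat\E\,\Phi_g\leq\Big(1+\frac Cm\Big)\frac{\Emp(g)}\lambda,\qquad\qquad\text{(b)}\quad\E\,\Phi_g+\Reg(g)\geq\Obj_*+\frac{\Err(g)}{e\Gamma}.
\]
\end{proposition}
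\begin{proof}
(a) Fix a user and an item, and put $a_\kappa=\lambda w_{j,\kappa}$ and $a=\sum_\kappa a_\kappa\leq C\lambda/\rho\leq C/m$. The loss of this entry is $F(\infty)$, where
\[
F(t)=\log\Big(1+\sum_\kappa a_\kappa e^{\min(\Delta_\kappa,t)}\Big).
\]
Since $\log(1+t)\geq t/(1+t)$, we have $F(1)\geq\sum_\kappa a_\kappa e^{\min(\Delta_\kappa,1)}/(1+ea)$. For almost every $t>1$,
\[
F'(t)\geq\frac{e^t}{1+ae^t}\sum_{\kappa:\Delta_\kappa>t}a_\kappa\geq\frac e{1+ea}\sum_{\kappa:\Delta_\kappa>t}a_\kappa .
\]
Integrating gives $F(\infty)\geq\sum_\kappa a_\kappa\varphi_0(\Delta_\kappa)/(1+ea)$. Averaging over users and items proves (a).

(b) Write $\Delta=\Delta^g_{j,y,\kappa}(z)$ and $\Delta'=\Delta^g_{j,\kappa,y}(z)$. By~\eqref{eq:tilt} and Lemma~\ref{lem:leak},
\[
\E\,\Phi_g+\Reg(g)-\Obj_*\geq\frac1n\sum_j\sum_{y<\kappa}\E_\mu\big[\varphi(\Delta)+\varphi(\Delta')+|s^g|-s^*-2\big].
\]
We claim that the bracket is at least $\big(\min(1,\Delta^2)+\min(1,\Delta'^2)\big)/e$.

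If $\varphi(\Delta)$ or $\varphi(\Delta')$ equals $H$, the bracket is at least $H-2\Lambda-2=1\geq 2/e$. Otherwise, $|s^g|\geq s^g$ and~\eqref{eq:split} bound it below by $\psi(\Delta)+\psi(\Delta')$, where $\psi(t)=\varphi_0(t)-1-t$. On $[-1,1]$, the ratio $(e^t-1-t)/t^2$ is increasing and equals $1/e$ at $t=-1$. Outside this interval, $\psi$ increases with $|t|$. So $\psi(t)\geq\min(1,t^2)/e$, which proves the claim. We conclude because the density of $\mu$ is at least $1/\Gamma$.
\end{proof}

The last ingredient is proved in Appendix~\ref{ap:dev}. Let $M=\Obj_*+qk\leq C\Lambda$.

\begin{proposition}\label{prop:dev}
The quantity $\Dev=\sup\big\{(\E\,\Phi_g-\widehat\E\,\Phi_g)_+:g\in\Net_{L,r},\ \Reg(g)\leq M\big\}$ satisfies $\E\,\Dev\leq C\varepsilon_m$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $(V,h)$, take $g^\circ$ from Proposition~\ref{prop:comp}, and let $\Xi=\Obj(g^\circ)/\lambda+\eta$. Then $\Obj(\hat g)\leq\lambda\Xi$. We claim that for every sample,
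\begin{equation}\label{eq:key}
\frac{\Err(\hat g)}{e\Gamma}\leq\Xi-\Obj_*+\frac{CM}m+\Dev .
\end{equation}
If $\Xi>M$, this holds because $\Err\leq qk<\Xi-\Obj_*$. If $\Xi\leq M$, then both $\Reg(\hat g)$ and $\Emp(\hat g)/\lambda$ are at most $M$. Proposition~\ref{prop:low} then gives
\[
\Obj_*+\frac{\Err(\hat g)}{e\Gamma}\leq\widehat\E\,\Phi_{\hat g}+\Dev+\Reg(\hat g)\leq\frac{\Obj(\hat g)}\lambda+\frac{CM}m+\Dev,
\]
which implies~\eqref{eq:key}. Take expectations, apply Propositions~\ref{prop:comp} and~\ref{prop:dev}, and note that $M/m\leq C\varepsilon_m$. Minimizing over $(V,h)$ yields~\eqref{eq:main}.

For~\eqref{eq:copy}, choose $V=0$ and the constant network $h_j=\frac12(\log\rho)(\one-e_0)$. Then $|\theta^{V,h}-\theta^*|\leq\log(2\Gamma)$, so $\App(V,h)\leq C$. Hence $\E\,\Emp(\hat g)\leq\lambda\,\E\,\Xi\leq C\lambda(\Lambda+\eta)$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:two} and~\ref{cor:one}]
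Let $t_j(z)=\max_{y\neq\kappa}|\Delta^{\hat g}_{j,y,\kappa}(z)|$, so that $\frac1n\sum_j\E_z\min(1,t_j^2)\leq\Err(\hat g)$. If two score vectors differ by at most $t$ in each coordinate, their softmaxes agree within factors $e^{\pm2t}$. The corresponding mean ratings then differ by at most $C\tilde u\min(1,t)$.

By~\eqref{eq:split}, $|\theta^{\hat g}_{j,0,\kappa}-\theta^*_{j,0,\kappa}|\leq2t_j$, which proves Corollary~\ref{cor:two}. The weights in $F^{\rm one}_j$ and $F^{\rm root}_j$ are the softmaxes over $\kappa\geq1$ of $v^{\hat g}_{j,0,\kappa}$ and $v^*_{j,0,\kappa}$, which proves the bound in Corollary~\ref{cor:one}. For independent entries, a constant $h$ represents $\theta^*$ exactly. Also $\beta_{j,0,\kappa}=\sqrt{p_j(0)p_j(\kappa)}$, so the weights in $F_j^{\rm root}$ are equal.
\end{proof}

\section{Uniform Deviation Bounds}\label{ap:dev}

This appendix proves Proposition~\ref{prop:dev}.

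\textbf{Step 1: symmetrization.} Let $\mathbf 0$ be the empty profile and $\bar g=g-g(\mathbf 0)$. Then
\[
\Delta^g_{j,y,\kappa}(z)=b_{j,y,\kappa}+\langle e_\kappa-e_y,\bar g_j(y,z)\rangle-v^*_{j,y,\kappa}(z),
\]
where $b_{j,y,\kappa}=\langle e_\kappa-e_y,g_j(\mathbf 0)\rangle$. We enlarge the class by letting $b$ range freely over $\R^{nqk}$, and write $\Phi_{b,g}$ for the resulting functions. They tend to $0$ when all coordinates of $b$ tend to $-\infty$, so the positive part in $\Dev$ can be dropped. By Lemma~\ref{lem:gauss}(a), with independent standard Gaussians $\gamma_i$,
\begin{equation}\label{eq:sym}
\E\,\Dev\leq\frac Cm\,\E\sup_{b,\ \Reg(g)\leq M}\ \sum_i\gamma_i\Phi_{b,g}(U^i).
\end{equation}

We condition on the sample, write $\omega_{ij}=\omega_j(U^i)$, and set
\[
\bar d=1+\max_i|U^i|,\qquad\bar m=1+\max_j\#\{i:U^i_j\neq0\},\qquad K=\max_i\frac1n\sum_j\omega_{ij}\leq1+\bar d/d .
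\]
Inequality~\eqref{eq:mgf} with $t=1$, its binomial analogue for each item, and a union bound give
\begin{equation}\label{eq:mom}
\|\bar d\|_{L^4}\leq Cd\Lambda,\qquad\|\bar m\|_{L^4}\leq Cm\rho\Lambda,\qquad\|K\|_{L^4}\leq C\Lambda .
\end{equation}
Here we used $m\rho\geq d\geq1$. On the sample, $0\leq\Phi_{b,g}\leq C\Lambda K$. Changing every $\varphi(\Delta)$ by at most $t$ changes $\Phi_{b,g}(U^i)$ by at most $CKt$.

\textbf{Step 2: the output biases.} If $\Reg(g)\leq M$, the full encoder and decoder matrices satisfy $\|E\|_{\Fr}^2,\|D\|_{\Fr}^2\leq nM$. So $\|\bar g_j(U)\|\leq\sqrt{2n}\,nM$, and $|\Delta-b|\leq Q:=Cn^{3/2}\Lambda$.

The function $\varphi$ is constant on $[H,\infty)$ and at most $1/m$ on $(-\infty,-\log m]$. We may therefore move each coordinate of $b$ to a grid of mesh $1/m$ in $[-Q-\log m,\,Q+H]$, changing each $\varphi(\Delta)$ by at most $C/m$. This changes the expected supremum in~\eqref{eq:sym} by at most $CK$.

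The grid for $b$ has log-cardinality at most $Cn\Lambda$. For fixed $b$, the supremum over $g$ is $C\Lambda K\sqrt m$-Lipschitz in $\gamma$. By Lemma~\ref{lem:gauss}(c),
\begin{equation}\label{eq:grid}
\E_\gamma\sup_{b,g}\sum_i\gamma_i\Phi_{b,g}(U^i)\leq C\Lambda^{3/2}K\sqrt{mn}+\max_b\,\E_\gamma\sup_g\sum_i\gamma_i\Phi_{b,g}(U^i).
\end{equation}
The first term contributes at most $C\Lambda^{5/2}\sqrt{n/m}\leq C\varepsilon_m$ to~\eqref{eq:sym}. It remains to bound the second term, for fixed $b$.

\textbf{Step 3: arbitrary depth.} Let $\bar X^\ell=X^\ell(U)-X^\ell(\mathbf 0)$, $\bar X^0=\sum_lE_l(e_{U_l}-e_0)$ and $W^1=I$. Then
\[
\bar X^\ell=\sigma(\tilde c^\ell+W^\ell\bar X^{\ell-1})-\sigma(\tilde c^\ell),\qquad\bar g=D\bar X^L,
\]
where $\tilde c^\ell$ is the pre-activation at $\mathbf 0$. All the $\bar X^\ell$ have norm at most $\xi:=n\sqrt{2M}$. Clipping the coordinates of $\tilde c^\ell$ to $[-\xi,\xi]$ therefore leaves $\bar g$ unchanged.

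Thus $\bar g$ is determined by at most $\Par$ parameters, each bounded by $\xi$. Perturbing layer $\ell$ by $(\partial W,\partial c)$ adds at most $\xi\|\partial W\|+2\|\partial c\|$ to the error, and later layers do not amplify it. So $\bar g$ is Lipschitz in its parameters, with a constant polynomial in $\Par$ and $\Lambda$. It follows that the functions $\bar g$ have a uniform $1/m$-net of log-cardinality at most $C\Par(\Lambda+\log\Par)$.

By Lemma~\ref{lem:gauss}(c), the last term of~\eqref{eq:grid} is at most $C\Lambda K\sqrt{m\Par(\Lambda+\log\Par)}$. With~\eqref{eq:mom}, this proves the bound for arbitrary $L$.

\textbf{Step 4: one hidden layer, reduction to a single neuron.} By the Cauchy--Schwarz inequality,
\[
\big|\Phi_{b,g}(U^i)-\Phi_{b,g'}(U^i)\big|^2\leq\frac{CK}n\sum_j\omega_{ij}\big\|\bar g_j(U^i)-\bar g'_j(U^i)\big\|^2 .
\]
Let $\xi_1,\ldots,\xi_m\in\R^{nq}$ have independent centered Gaussian coordinates, with variance $\omega_{ij}$ in block $j$ of $\xi_i$. By Lemma~\ref{lem:gauss}(b), the last term of~\eqref{eq:grid} is at most $C\sqrt{K/n}\;\E_\xi\sup_g\sum_i\langle\xi_i,\bar g(U^i)\rangle$.

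Let $\chi_i\in\{0,1\}^{nk}$ be the indicator vector of the ratings of user $i$, and put $f_{\zeta,c}(\chi)=\sigma(c+\langle\zeta,\chi\rangle)-\sigma(c)$. Then
\[
\bar g(U^i)=\sum_{t=1}^rD^t\,f_{\zeta_t,c_t}(\chi_i),
\]
where $D^t$ is the $t$th column of $D$ and $(\zeta_t)_{l,\kappa}=(E_l)_{t,\kappa}-(E_l)_{t,0}$. The norm of $\zeta_t$ is at most $\sqrt q$ times that of the $t$th row of $E$. So $\sum_t\|D^t\|\|\zeta_t\|\leq nM$. By homogeneity of the ReLU, the last term of~\eqref{eq:grid} is at most
\begin{equation}\label{eq:Y}
C\Lambda\sqrt{nK}\;\E_\xi Y,\qquad\text{where }Y=\sup_{\|\zeta\|\leq1,\ |c|\leq\sqrt{\bar d}}\Big\|\sum_if_{\zeta,c}(\chi_i)\,\xi_i\Big\| .
\end{equation}
Restricting $c$ loses nothing, because $|\langle\zeta,\chi_i\rangle|\leq\sqrt{\bar d}$.

\textbf{Step 5: bounding $Y$.} Call $a\in\R^{nq}$ \emph{$s$-flat} if it has $s$ nonzero coordinates, each equal to $\pm s^{-1/2}$. For any vector $t$, the $s$th largest of its absolute coordinates is at most $s^{-1/2}\max_{a\text{ flat}}\langle a,t\rangle$. Summing squares gives $\|t\|\leq\sqrt{1+\log(nq)}\,\max_{a\text{ flat}}\langle a,t\rangle$. Hence
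\[
Y\leq C\sqrt\Lambda\,\max_{a\text{ flat}}Y_a,\qquad\text{where }Y_a=\sup_{\zeta,c}\sum_i\langle\xi_i,a\rangle f_{\zeta,c}(\chi_i).
\]
Fix an $s$-flat $a$. The variables $\langle\xi_i,a\rangle$ are independent Gaussians. Their variances $\nu_i$ satisfy
\[
\sum_i\nu_i\leq\max_j\sum_i\omega_{ij}\leq m+\bar m/\rho,\qquad\max_i\nu_i\leq qnK/s .
\]

We first bound the mean of $Y_a$. We have $|f_{\zeta,c}(\chi)-f_{\zeta',c'}(\chi)|^2\leq2\langle\zeta-\zeta',\chi\rangle^2+8(c-c')^2$. Apply Lemma~\ref{lem:gauss}(b) with the process $\sum_i\sqrt{\nu_i}\,(\sqrt2\,\gamma_i\langle\zeta,\chi_i\rangle+\sqrt8\,\gamma_i'c)$, where the $\gamma_i'$ are further independent standard Gaussians. This gives
\[
\E_\xi Y_a\leq C\sqrt{\bar d\,(m+\bar m/\rho)} .
\]

Next we bound the fluctuations. The matrix with rows $\chi_i$ has row sums at most $\bar d$ and column sums at most $\bar m$, so its squared spectral norm is at most $\bar d\bar m$. Since $|f_{\zeta,c}(\chi)|\leq|\langle\zeta,\chi\rangle|$,
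\[
\sup_{\zeta,c}\sum_i\nu_if_{\zeta,c}(\chi_i)^2\leq B^2/s,\qquad\text{where }B^2=qnK\bar d\bar m .
\]
Thus $Y_a$ is a $B/\sqrt s$-Lipschitz function of a standard Gaussian vector. There are at most $(2nq)^s$ vectors which are $s$-flat, so Lemma~\ref{lem:gauss}(c) yields
\[
\P_\xi\Big(\max_a(Y_a-\E_\xi Y_a)>tB\Big)\leq\sum_{s\geq1}\big(2nq\,e^{-t^2/2}\big)^s .
\]
Integrating this tail shows that the maximum has expectation at most $CB\sqrt\Lambda$. Altogether,
\[
\E_\xi Y\leq C\Lambda\Big(\sqrt{\bar d(m+\bar m/\rho)}+\sqrt{nK\bar d\bar m}\Big).
\]
Insert this in~\eqref{eq:Y}, and average over the sample using~\eqref{eq:mom}, H\"older's inequality and $n\rho=d$. The contribution to~\eqref{eq:sym} is at most
\[
\frac{C\Lambda^2\sqrt n}m\Big(\Lambda^{3/2}\sqrt{dm}+\Lambda^2d\sqrt m\Big)\leq C\Lambda^4d\sqrt{\frac nm}.
\]
This completes the proof of Proposition~\ref{prop:dev}.\hfill$\square$

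\section{Latent-Variable Models}

\begin{proof}[Proof of Theorem~\ref{thm:latent}]
Here $C'$ denotes constants depending only on $S,\epsilon,k,\Gamma$, and $d$ is assumed large in terms of them. Let $\bar f_j=\E[f_j(x)\,|\,U_{-j}]\in[1,\Gamma]^k$. By conditional independence, $p_j(\kappa|U_{-j})=\rho\bar f_{j,\kappa}$, so Assumption~\ref{as} holds.

For $f\in[1,\Gamma]^k$, define $\vartheta(f)\in\R^q$ by $\vartheta_0=0$ and $\vartheta_\kappa=\log\big(f_\kappa/(1-\rho\sum_{\kappa'}f_{\kappa'})\big)$. This map is bounded by $C$ and $C$-Lipschitz, and
\[
\theta^*_{j,y,\kappa}=\big\langle e_\kappa-e_y,\ (\log\rho)(\one-e_0)+\vartheta(\bar f_j)\big\rangle .
\]

\textbf{Step 1: locating the user.} Let $f^1,\ldots,f^S$ be the centers of the cover, and set
\[
T_a(U)=\|f^a\|_n^2-\frac2d\sum_{j:U_j\neq0}f^a_{j,U_j}\qquad(a\leq S).
\]
Then $\E[T_a|x]=\|f^a-f(x)\|_n^2-\|f(x)\|_n^2\in[-k\Gamma^2,k\Gamma^2]$, and $\operatorname{Var}(T_a|x)\leq C/d$. So $N=\max_a|T_a-\E[T_a|x]|$ satisfies $\E N^2\leq C'/d$. Changing one entry of $U$ moves each $T_a$ by at most $C/d$.

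Let $\alpha(t)=\softmax(-t\,\epsilon^{-2}\log(eS))$ for $t\in\R^S$. The Gibbs variational principle gives $\sum_a\alpha_a(t)t_a\leq\min_at_a+\epsilon^2$. Therefore
\begin{equation}\label{eq:loc}
\E\sum_a\alpha_a(T(U))\,\|f^a-f(x)\|_n^2\leq2\epsilon^2+2\E N\leq3\epsilon^2 .
\end{equation}
The vector $\sum_a\alpha_a(T(0,U_{-j}))f^a_j$ is a function of $U_{-j}$, and lies within $C'/d$ of $\sum_a\alpha_a(T(U))f_j^a$. Conditional expectation is the best mean square predictor, so~\eqref{eq:loc} and Jensen's inequality give $\E\|\bar f-f(x)\|_n^2\leq C\epsilon^2$. Combining this with~\eqref{eq:loc},
\begin{equation}\label{eq:loc2}
\E\sum_a\alpha_a(T(U))\,\|f^a-\bar f\|_n^2\leq C\epsilon^2 .
\end{equation}

\textbf{Step 2: the network.} By Lemma~\ref{lem:ua}, there is a ReLU network $\tilde\alpha$ with one hidden layer such that $\|\tilde\alpha-\alpha\|_1\leq\epsilon$ on $[-k\Gamma^2-1,k\Gamma^2+1]^S$. Its width, weights and Lipschitz constant are at most $C'$. Define
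\[
h_j(U)=\tfrac12(\log\rho)(\one-e_0)+\tfrac12\sum_a\tilde\alpha_a(T(U))\,\vartheta(f^a_j).
\]
The statistic $T$ is affine in the one-hot input, with coefficients at most $2\Gamma/d$. So $h$ has one hidden layer of width at most $C'$, with $\|E^h\|_{\Fr}\leq C'\sqrt n/d$ and $\|D^h\|_{\Fr}\leq C'\sqrt n$. Multiplying the hidden layer by $\sqrt d$ and dividing the decoder by $\sqrt d$ gives $\Reg(h)\leq C'/d\leq\epsilon^2$. For $L>1$ we append identity layers.

\textbf{Step 3: the error.} We have $|\theta^h_{j,y,\kappa}(U_{-j})-2\langle e_\kappa-e_y,h_j(U)\rangle|\leq C'/d\leq\epsilon$. On the event $\{N\leq1\}$, the point $T(U)$ lies in the cube of Step 2. There $|\theta^h-\theta^*|\leq C$, and
\[
\cosh\big(\tfrac12(\theta^h_{j,y,\kappa}-\theta^*_{j,y,\kappa})\big)-1\leq C(\theta^h_{j,y,\kappa}-\theta^*_{j,y,\kappa})^2\leq C\Big(\epsilon^2+\sum_a\alpha_a(T(U))\|f^a_j-\bar f_j\|^2\Big).
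\]
By~\eqref{eq:loc2}, this event contributes at most $C\epsilon^2$ to $\App(0,h)$.

The complementary event has probability at most $C'/d$, and $|\theta^h-\theta^*|\leq C'(1+|U|/d)$ always holds. By~\eqref{eq:mgf} and the Cauchy--Schwarz inequality, it contributes at most $C'/\sqrt d\leq\epsilon^2$. Hence $\App_0\leq\App(0,h)\leq C\epsilon^2$.
\end{proof}

\section{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $B=\lceil\sqrt{m/n}\,\rceil$, $\alpha=\log^{-2}n$ and $\pi=e^2/n$. Split the items into two halves $I_1,I_2$, and split $I_1$ into $B$ groups of size at most $n/B$. For $l$ in group $a$, let $t_l\in\R^B$ be $\sqrt\alpha$ times the $a$th basis vector. For $j\in I_2$, let $t_j=\sqrt{\alpha/B}\,\varsigma_j$, where $\varsigma_j\in\{\pm1\}^B$. With $P_0=\mathrm{Bernoulli}(\pi)^{\otimes n}$ and $\clip$ the projection onto $[-1,1]$, define
\[
H_\varsigma(U)=\sum_{j<l}U_jU_l\langle t_j,t_l\rangle,\qquad P_\varsigma\propto P_0\exp(\clip H_\varsigma).
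\]
Writing $\theta_0=\log(\pi/(1-\pi))$, we have $\theta^*_{j,0,1}(z)=\theta_0+\clip H_\varsigma(1,z)-\clip H_\varsigma(0,z)$. So $p_j(1|z)\in[\pi e^{-2},\pi e^2]$, which is Assumption~\ref{as}.

\textbf{The approximation term.} Take $V_je_0=0$, $V_je_1=t_j$, and a constant $h$ with $\theta^h_{j,0,1}=\theta_0$. Then $\theta^{V,h}$ is given by the same formula as $\theta^*$, without clipping. Since $|H_\varsigma(U)|\leq\alpha|U|^2/2$, the two agree when $|z|+1\leq\log n$. They always differ by at most $|z|+2$. By~\eqref{eq:mgf},
\[
\App_1\leq\E\big[e^{|U|/2+1}1_{\{|U|+1>\log n\}}\big]\leq Cn^{-3}\,\E e^{7|U|/2}\leq n^{-2}.
\]

\textbf{Indistinguishability.} Let $\varsigma$ and $\varsigma'$ differ only in $\varsigma_{j,a}$. Let $N_a$ count the rated items in group $a$, and $N'$ those in $I_2\setminus\{j\}$. Then
\[
|H_\varsigma-H_{\varsigma'}|\leq2\alpha U_j\big(N_a/\sqrt B+N'/B\big).
\]
Under $P_0$, these counts are independent of $U_j$, with $\E N_a^2\leq C/B$ and $\E N'^2\leq C$. So $\E_{P_0}(H_\varsigma-H_{\varsigma'})^2\leq C\alpha^2/(nB^2)\leq C\alpha^2/m$.

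Let $P^t$, $0\leq t\leq1$, be the exponential family joining $P_\varsigma$ to $P_{\varsigma'}$. Each $P^t$ has density at most $e^2$ with respect to $P_0$. Hence
\[
\mathrm{KL}(P_\varsigma,P_{\varsigma'})=\int_0^1(1-t)\operatorname{Var}_{P^t}(\clip H_\varsigma-\clip H_{\varsigma'})\,dt\leq C\alpha^2/m .
\]
For large $n$, the laws of the two samples of $m$ users are therefore at KL divergence at most $\frac12$.

\textbf{Conclusion.} Let $j\in I_2$, let $l$ belong to group $a$, and let $z$ be the context in which only $l$ is rated. Under every $P_\varsigma$, this context has probability at least $c/n$, and $\theta^*_{j,0,1}(z)=\theta_0+\alpha\varsigma_{j,a}/\sqrt B$. Averaging over uniform $\varsigma$, Lemma~\ref{lem:lecam} shows that the expected truncated squared error at $(j,z)$ is at least $\alpha^2/(4B)$. Summing over $j\in I_2$ and $l\in I_1$, the average risk is at least $c\alpha^2/B\geq c\log^{-4}(n)\sqrt{n/m}$.
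\end{proof}

\section{Classic Lemmas}

\begin{lemma}[\cite{lt,vershynin}]\label{lem:gauss}
Let $\gamma$ be a standard Gaussian vector.
\begin{enumerate}
\item[(a)] For a bounded class of functions and i.i.d.\ $U^1,\ldots,U^m$ independent of $\gamma$,
\[
\E\sup_\Phi(\E\Phi-\widehat\E\Phi)\leq\frac{\sqrt{2\pi}}m\,\E\sup_\Phi\sum_i\gamma_i\Phi(U^i).
\]
\item[(b)] (Sudakov--Fernique.) If centered separable Gaussian processes satisfy $\E(X_s-X_t)^2\leq\E(Y_s-Y_t)^2$ for all $s,t$, then $\E\sup_tX_t\leq\E\sup_tY_t$.
\item[(c)] If $F$ is $B$-Lipschitz, then $\P(F(\gamma)>\E F(\gamma)+tB)\leq e^{-t^2/2}$ for $t\geq0$. For $N$ such functions, $\E\max_iF_i(\gamma)\leq\max_i\E F_i(\gamma)+B\sqrt{2\log N}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{leshno}]\label{lem:ua}
Every continuous function on a compact subset of $\R^S$ is a uniform limit of ReLU networks with one hidden layer.
\end{lemma}

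\begin{lemma}[Le Cam's method with Pinsker's inequality~\cite{tsybakov}]\label{lem:lecam}
If $\mathrm{KL}(Q_+,Q_-)\leq\frac12$, $t_0\in\R$ and $0<t\leq1$, then every estimator $\hat t$ satisfies $\frac12\sum_\pm\E_{Q_\pm}\min\{1,(\hat t-t_0\mp t)^2\}\geq t^2/4$.
\end{lemma}

\end{document}
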